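\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\nm}[1]{\Vert #1\Vert_{L_2}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Lip}{Lip}

\title{Wasserstein Convergence of the Euler, Heun and Euler--Maruyama\\ Diffusion Samplers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyler and Bach bounded the Wasserstein error of the Euler, Heun and Euler--Maruyama diffusion samplers for data with bounded support. We give a short proof of these bounds, in every dimension and with constants at least as good. It rests on two estimates. The first controls the second and third derivatives of the probability flow by differentiating a posterior mean twice in time. The second says that a variable bounded by $R$, plus Gaussian noise of variance $t$, is within $R^2/(2\sqrt t)$ of a Gaussian. This settles both the initialization error and the discretization error of the stochastic sampler. The proof uses no stochastic calculus, no asymptotic theorem on smoothed distances, and no formula for spatial derivatives of the score beyond the first.
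\end{abstract}

\noindent\textbf{Keywords:} diffusion models, Wasserstein distance, Heun method, posterior mean, Gaussian smoothing.

\section{Introduction}

A diffusion model \citep{sohl,ho,song} turns Gaussian noise into data through many small denoising steps, each of which calls a learned approximation of the score. The steps may be random, as in the Euler--Maruyama sampler. They may also follow the probability flow ODE, using Euler's method or the second-order method of Heun \citep{karras}.

\subsection{Earlier Convergence Guarantees}

The main result of \citet[Sections 5.1--5.4]{bb} is a set of four explicit Wasserstein bounds for these samplers. They assume bounded data and a Lipschitz learned score, and they measure the score error under the true noised distribution. In the step size $h$, the discretization error is $O(h)$ for Euler and $O(h^2)$ for Heun. For Euler--Maruyama it is $O(\sqrt h)$, or $O(h)$ if the score is exact. Their proof computes spatial derivatives of the log-density up to order five, and the part needed for Heun is written out in dimension one only. It also uses time reversal \citep{anderson}, It\^o calculus, and a theorem of \citet{cnw}.

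For stochastic samplers, first-order bounds with an inexact score appear in \citet{wang}, \citet{arsenyan} and \citet{koike}. These works couple the sampler to a continuous-time diffusion and use the fact that centered local errors add up in square.

For deterministic samplers, \citet{gatmiry} bound time derivatives of every order along the flow, by expanding them over independent posterior samples. \citet{brosse} and \citet{gaojiao} bound the acceleration of the flow without a support assumption. \citet{vardanyan} obtain first- and second-order Wasserstein rates for exponential versions of Euler and Heun, with the score error controlled pointwise or along the iterates. These results concern other schemes or other hypotheses, and we know of no second proof of the four bounds of \citet{bb}.

\subsection{Contributions}

\begin{itemize}
\item We prove all four bounds at full strength (Propositions~\ref{prop:euler}--\ref{prop:em}). The complete argument is in Appendix~\ref{app}.
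\item We obtain the time regularity needed for Euler and Heun from one short computation, valid in any dimension (Lemma~\ref{lem:deriv}).
\item We show that an exact reverse step is a rescaled copy of the initialization problem. One elementary inequality (Lemma~\ref{lem:smooth}) then replaces both the stochastic calculus and the theorem of \citet{cnw}.
\item The statements improve as a by-product. The horizon $T$ need not be large, the factor $17d/\sqrt2$ in the Heun bound becomes $\sqrt d$, and the two stochastic bounds merge into one.
\end{itemize}

\subsection{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean norm on $\R^d$, $\Law(Y)$ for the law of $Y$, and $\Vert Y\Vert_{L_p}=(\E\Vert Y\Vert^p)^{1/p}$. The distance $W_2(\mu,\nu)$ is the minimum of $\nm{Y-Y'}$ over pairs with $Y\sim\mu$ and $Y'\sim\nu$. The Lipschitz constant of $f$ is $\Lip(f)$, and $\pi[f]=\int f\,d\pi$. We identify a density with its law. Dots are total derivatives in time.

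\section{Preliminaries: Processes and Algorithms}

\subsection{The Noising Process and the Flow}

Let $X\sim\mu$ be the data, $B$ an independent Brownian motion, and $p_t$ the density of $X_t=X+B_t$. By Bayes' rule, the law of $X$ given $X_t=x$ is
\begin{equation}\label{eq:post}
\pi_{t,x}(dy)\ \propto\ \exp\Big(\frac{\langle x,y\rangle-\Vert y\Vert^2/2}{t}\Big)\,\mu(dy).
\end{equation}
We call its mean $m_t(x)$. Time always denotes the noise variance, so sampling runs from large $t$ to small $t$. With this convention, the probability flow \citep{song} is
\begin{equation}\label{eq:flow}
\dot x_t=-\tfrac12\nabla\log p_t(x_t),\qquad x_T\sim p_T .
\end{equation}

\subsection{Sampling Algorithms}

Fix $0<\epsilon<T$ and $N\ge1$, and set $h=(T-\epsilon)/N$ and $u_k=\epsilon+kh$. Let $s_\theta(t,\cdot)$ be the learned score. Each sampler starts from $\N(0,TI)$ at level $u_N=T$ and returns its state $\hat X$ at level $u_0=\epsilon$. The step from $t=u_k$ to $r=u_{k-1}$ sends $x$ to
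\begin{align*}
&\textbf{Euler:} && F_t(x)=x+\tfrac h2 s_\theta(t,x),\\
&\textbf{Heun:} && H_t(x)=x+\tfrac h4\big(s_\theta(t,x)+s_\theta(r,F_t(x))\big),\\
&\textbf{Euler--Maruyama:} && M_t(x)+\xi,\quad\text{where } M_t(x)=x+hs_\theta(t,x),
\end{align*}
and $\xi\sim\N(0,hI)$ is independent of the past.

\section{Controlling the Sources of Error}

Our hypothesis on the data is that of \citet{bb}.

\medskip\noindent\textbf{Assumption 1.} $\Vert X\Vert\le R$ almost surely.

\medskip\noindent As they do, we take $h\le\epsilon\le R^2$. We set $\rho=R^2/\epsilon\ge1$. Every step from $t$ to $r=t-h$ then satisfies $\epsilon\le r<t\le2r$.

\subsection{Control of the Spatial Regularity}

The following facts are classical; the first identity is Tweedie's formula \citep[see][]{efron}.

\begin{lemma}\label{lem:basic}
Under Assumption 1, for all $t>0$ and $x\in\R^d$,
\[
\nabla\log p_t(x)=\frac{m_t(x)-x}{t},\qquad 0\preccurlyeq\nabla m_t(x)\preccurlyeq\frac{R^2}{t}I .
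\]
The solution of \eqref{eq:flow} exists and is smooth on $(0,\infty)$, and $x_t\sim p_t$ for every $t>0$.
\end{lemma}

\subsection{Control of the Discretization Error}

The local errors of Euler and Heun are governed by two derivatives of the exact trajectory.

\begin{lemma}\label{lem:deriv}
Under Assumption 1, for $t\ge\epsilon$,
\[
\nm{\ddot x_t}\le\sqrt d\,(\rho/t)^{3/2},\qquad \nm{\dddot x_t}\le\tfrac92\sqrt d\,(\rho/t)^{5/2}.
\]
\end{lemma}

Along a trajectory, the posterior \eqref{eq:post} moves only through its scalar exponent. We differentiate this exponent twice, so no tensor appears.

For Euler--Maruyama, we compare the exact backward transition directly with a Gaussian of the same mean.

\begin{lemma}\label{lem:kernel}
Under Assumption 1, for $r=t-h\ge\epsilon$ and every $x\in\R^d$, the law $\Law(X_r\mid X_t=x)$ has mean $x+h\nabla\log p_t(x)$, and
\[
W_2\Big(\Law(X_r\mid X_t=x),\ \N\big(x+h\nabla\log p_t(x),hI\big)\Big)\le\frac{\sqrt d\,\rho\,h^{3/2}}{t}.
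\]
\end{lemma}

Up to a shift, this transition is a variable bounded by $hR/t$ plus Gaussian noise of variance close to $h$. The next lemma applies to exactly such laws.

\subsection{Control of the Initialization Error}

\begin{lemma}\label{lem:smooth}
For any $R>0$, any $X$ with $\Vert X\Vert\le R$ almost surely, and any $t>0$,
\[
W_2\big(\Law(X+B_t),\,\N(\E X,tI)\big)\le\frac{R^2}{2\sqrt t}.
\]
\end{lemma}

Together with the coupling $(X+B_T,B_T)$, this gives
\begin{equation}\label{eq:init}
W_2\big(p_T,\N(0,TI)\big)\le J_T:=\min\Big(R,\ \Vert\E X\Vert+\frac{R^2}{2\sqrt T}\Big).
\end{equation}

\subsection{Control of the Early Stopping Error}

The coupling $(X,X+B_\epsilon)$ and the triangle inequality give
\begin{equation}\label{eq:stop}
W_2(\Law(X),\Law(\hat X))\le\sqrt{d\epsilon}+W_2(p_\epsilon,\Law(\hat X)).
\end{equation}

\section{Proof Strategy and Assumptions on the Learned Score}

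We keep the error measure and the regularity hypothesis of \citet{bb}. The score error is
\[
\es(t)=\nm{s_\theta(t,X_t)-\nabla\log p_t(X_t)}.
\]

\noindent\textbf{Assumption 2.} Whenever $0<\eta\le\epsilon\le t$,
\[
\Lip\big(s_\theta(t,\cdot)\big)\le\max\Big(\frac1t,\Big|\frac{R^2}{t^2}-\frac1t\Big|\Big),\qquad
\Lip\big(I+\eta s_\theta(t,\cdot)\big)\le1-\frac\eta t+\frac{\eta R^2}{t^2}.
\]
The first bound is at most $\rho/t$. By Lemma~\ref{lem:basic}, the exact score satisfies Assumption 2.

Let $\Delta_k$ be the $W_2$ distance between $p_{u_k}$ and the law of the sampler at level $u_k$. It is finite because the updates are Lipschitz. We have $\Delta_N\le J_T$ by \eqref{eq:init}, and by \eqref{eq:stop} it remains to bound $\Delta_0$. As in \citet{bb}, we measure the new error of each step from the exact law, and carry the old error through the learned map. For a deterministic step $\Psi$ from $t=u_k$ to $r=u_{k-1}$, the triangle inequality through $\Law(\Psi(x_t))$ reads
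\begin{equation}\label{eq:step}
\Delta_{k-1}\le\Lip(\Psi)\,\Delta_k+\nm{x_r-\Psi(x_t)}.
\end{equation}
A stochastic step adds an orthogonal term. One lemma solves the resulting recursion for all three samplers. It uses the quantities
\begin{equation}\label{eq:tel}
a_k=\frac h{u_k}\le\frac12,\qquad c_k=\frac{hR^2}{u_{k-1}u_k},\qquad\text{and the identity}\quad
\sum_{k=1}^N\frac{h}{u_{k-1}u_k}=\frac1\epsilon-\frac1T .
\end{equation}

\begin{lemma}\label{lem:prop}
Let $\alpha,\beta,\delta_k,\gamma_k\ge0$, and suppose that
$\Delta_{k-1}^2\le(e^{\beta c_k-\alpha a_k}\Delta_k+\delta_k)^2+\gamma_k^2$ for $1\le k\le N$. Then
\[
\Delta_0\le e^{\beta\rho}\bigg[\Big(\frac{2\epsilon}T\Big)^\alpha\Delta_N+\sum_{k=1}^N\Big(\frac{2\epsilon}{u_k}\Big)^\alpha\delta_k+\Big(\sum_{k=1}^N\Big(\frac{u_1}{u_k}\Big)^{2\alpha}\gamma_k^2\Big)^{1/2}\bigg].
\]
\end{lemma}

\section{Convergence Guarantees}

In the three propositions, Assumptions 1 and 2 hold, $h\le\epsilon\le R^2$, and $T>\epsilon$ is arbitrary. Recall that $u_k=\epsilon+kh$, and that $J_T\le R^2/(2\sqrt T)$ if $\E X=0$.

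\subsection{Euler Sampler}

\begin{proposition}\label{prop:euler}
The output of the Euler sampler satisfies
\[
W_2(\Law(X),\Law(\hat X))\le\sqrt{d\epsilon}+e^{R^2/(2\epsilon)}\Bigg[
\underbrace{\sqrt{\frac{2\epsilon}T}\,J_T}_{\textnormal{initialization}}
+\underbrace{\frac{\sqrt d\,R^3}{\sqrt2\,\epsilon^2}\,h}_{\textnormal{discretization}}
+\underbrace{\sqrt{\frac\epsilon2}\,h\sum_{k=1}^N\frac{\es(u_k)}{\sqrt{u_k}}}_{\textnormal{score}}\Bigg].
\]
\end{proposition}

\subsection{Heun Sampler}

\begin{proposition}\label{prop:heun}
The output of the Heun sampler satisfies
\begin{multline*}
W_2(\Law(X),\Law(\hat X))\le\sqrt{d\epsilon}+e^{R^2/\epsilon}\Bigg[
\underbrace{\sqrt{\frac{2\epsilon}T}\,J_T}_{\textnormal{initialization}}
+\underbrace{\frac{\sqrt d\,R^5}{\epsilon^4}\,h^2}_{\textnormal{discretization}}\\
+\underbrace{\frac{\sqrt\epsilon}{2\sqrt2}\,h\sum_{k=1}^N\frac{\es(u_{k-1})+\big(1+\frac{hR^2}{2\epsilon^2}\big)\es(u_k)}{\sqrt{u_k}}}_{\textnormal{score}}\Bigg].
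\end{multline*}
\end{proposition}

\subsection{Euler--Maruyama Sampler}

\begin{proposition}\label{prop:em}
The output of the Euler--Maruyama sampler satisfies
\[
W_2(\Law(X),\Law(\hat X))\le\sqrt{d\epsilon}+e^{R^2/\epsilon}\Bigg[
\underbrace{\frac{2\epsilon}T\,J_T}_{\textnormal{initialization}}
+\underbrace{\frac{2\sqrt d\,R^2}{3\,\epsilon^{3/2}}\,h}_{\textnormal{discretization}}
+\underbrace{2\epsilon\,h\sum_{k=1}^N\frac{\es(u_k)}{u_k}}_{\textnormal{score}}\Bigg].
\]
\end{proposition}

\noindent\textbf{Bounds without early stopping.} In each case we prove that $W_2(p_\epsilon,\Law(\hat X))$ is at most the right-hand side without $\sqrt{d\epsilon}$. For a target $Z+\N(0,\tau I)$ with $\Vert Z\Vert\le R$, apply this to $Z$ with $\epsilon=\tau$ and horizon $T+\tau$, so that the sampler starts from $\N(0,(T+\tau)I)$.

\subsection{Discussion}

These propositions imply those of \citet[Sections 5.1--5.4]{bb} term by term. Their statements assume in addition that $\E X=0$, that $T$ is large enough, and for Heun that $h\le\epsilon/2$. Their exponential prefactors equal ours, except for Heun, where theirs is the larger $\exp(R^2/\epsilon+hR^2/(4\epsilon^2))$. Prefactors aside, the early stopping and score terms are identical, and their initialization terms have $R^2/\sqrt T$ in place of $J_T$. The discretization terms are as follows.

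\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Sampler & \citet{bb} & Here\\
\midrule
Euler & $\sqrt{d/2}\,R^3\epsilon^{-2}h$ & $\sqrt{d/2}\,R^3\epsilon^{-2}h$\\
Heun & $(17d/\sqrt2)\,R^5\epsilon^{-4}h^2$ & $\sqrt d\,R^5\epsilon^{-4}h^2$\\
Euler--Maruyama, learned score & $\sqrt{d/2}\,R^2\epsilon^{-1}\sqrt h$ & $\frac23\sqrt d\,R^2\epsilon^{-3/2}h$\\
Euler--Maruyama, exact score & $\sqrt{2d/3}\,R^2\epsilon^{-3/2}h$ & $\frac23\sqrt d\,R^2\epsilon^{-3/2}h$\\
\bottomrule
\end{tabular}
\end{center}

\noindent Since $h\le\epsilon$, the last column never exceeds the middle one. Their variants for uncentered data follow from $J_T\le R$.

\subsection{Comparison with Previous Proofs}

\textbf{Deterministic samplers.} \citet{bb} convert time derivatives into spatial ones with the Fokker--Planck equation, and then expand those in conditional moments. Lemma~\ref{lem:deriv} skips this conversion. The idea of differentiating the posterior along the flow is in \citet{gatmiry}, as is the observation that inner products with the signal are free of the dimension. Their expansion covers all orders and comes with large constants. For the two orders needed here, the closed relations \eqref{eq:rel} and \eqref{eq:mder} replace it and give constants small enough for the stated bounds. For the stability of Heun's method we use its form as an average of the identity and two composed Euler steps, due to \citet{shu}. This separates stability from the local error.

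\medskip\noindent\textbf{Initialization.} \citet{cnw} find the exact asymptotics of smoothed Wasserstein distances. Only an upper bound is needed here, and Lemma~\ref{lem:smooth} gets it from the length of the flow between $t$ and infinity. Bounding $W_2$ by the length of such a flow is the method of \citet{otto}.

\medskip\noindent\textbf{Stochastic sampler.} Comparing backward transitions with Gaussians goes back to \citet{sohl} and \citet{ho}, and \citet{li} use it to prove total variation bounds. The orthogonality argument and the quadratic recursion in Lemma~\ref{lem:prop} are also known \citep[see, e.g.,][]{arsenyan,koike}, and we do not claim the first-order rate as new. The simplification is that the local error is a corollary of the initialization bound, so the reverse SDE is never constructed.

\section{Conclusion}

The guarantees of \citet{bb} follow from two derivatives of a posterior mean, one smoothing inequality and one recursion. The exponential dependence on $R^2/\epsilon$ remains. It enters only through the product of Lipschitz constants in Lemma~\ref{lem:prop}, so a better stability estimate could be combined with Lemmas~\ref{lem:deriv}--\ref{lem:smooth} as they stand.

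\appendix
\section{Proofs}\label{app}

Since $\mu$ has bounded support, every differentiation under an integral against $\mu$ is justified.

\subsection{Proof of Lemma~\ref{lem:basic}}

Differentiating $p_t(x)=(2\pi t)^{-d/2}\int e^{-\Vert x-y\Vert^2/(2t)}\mu(dy)$ gives the first identity. Differentiating the mean of \eqref{eq:post} gives $\nabla m_t(x)=\cov(\pi_{t,x})/t$, and $0\preccurlyeq\cov(\pi_{t,x})\preccurlyeq R^2I$.

The field $v_t=-\frac12\nabla\log p_t$ is thus smooth and globally Lipschitz in $x$, locally uniformly in $t>0$. It generates diffeomorphisms $(\Phi_t)_{t>0}$ with $\Phi_T=I$. The heat equation reads $\partial_tp_t+\nabla\cdot(p_tv_t)=0$, so by Liouville's formula $p_t(\Phi_t(x))\det\nabla\Phi_t(x)$ is constant in $t$. Hence $x_t=\Phi_t(x_T)\sim p_t$. \qed

\subsection{Proof of Lemma~\ref{lem:deriv}}

\textbf{Identities.} Along a trajectory, write $x=x_t$, $m=m_t(x_t)$ and $\pi=\pi_{t,x_t}$, and let $\ell(y)$ be the exponent in \eqref{eq:post}. Differentiating $2t\dot x=x-m$ and $t\ell=\langle x,y\rangle-\Vert y\Vert^2/2$ twice each gives
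\begin{equation}\label{eq:rel}
\begin{aligned}
2t\ddot x&=-\dot x-\dot m, &\qquad 2t^2\dot\ell&=-\langle x-y,y\rangle-\langle m,y\rangle,\\
2t\dddot x&=-3\ddot x-\ddot m, & t\ddot\ell&=\langle\ddot x,y\rangle-2\dot\ell .
\end{aligned}
\end{equation}
Differentiating $\int(y-m)e^{\ell(y)}\mu(dy)=0$ twice gives
\begin{equation}\label{eq:mder}
\begin{aligned}
\dot m&=\pi[(y-m)\dot\ell],\\
\ddot m&=\pi[(y-m)(\ddot\ell+\dot\ell^2)]-2\dot m\,\pi[\dot\ell]
=\pi[(y-m)\ddot\ell]+\pi\big[(y-m)(\dot\ell-\pi[\dot\ell])^2\big].
\end{aligned}
\end{equation}

\noindent\textbf{Estimates.} Fix $t\ge\epsilon$. Given $x_t$, draw $Y\sim\pi$, so that $(Y,x_t)$ has the law of $(X,X_t)$. We have $\pi[\Vert y-m\Vert^2]\le R^2$ and $\Vert Y-m\Vert\le2R$. Applying the Cauchy--Schwarz and Jensen inequalities to \eqref{eq:mder}, and bounding a variance by a second moment, we get
\[
\nm{\dot m}\le R\nm{\dot\ell(Y)},\qquad \nm{\ddot m}\le R\nm{\ddot\ell(Y)}+2R\Vert\dot\ell(Y)\Vert_{L_4}^2 .
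\]
Put $\kappa=\rho/t$, so that $1/t\le\kappa$ and $R/t\le\sqrt\kappa$. Given $Y$, the variable $\langle x-Y,Y\rangle$ is a centered Gaussian of variance at most $tR^2$. Also $|\langle m,Y\rangle|\le R^2$. Therefore
\[
\nm{\dot\ell(Y)}\le\frac{R\sqrt t+R^2}{2t^2}\le\kappa,\qquad
\Vert\dot\ell(Y)\Vert_{L_4}^2\le\Big(\frac{3^{1/4}R\sqrt t+R^2}{2t^2}\Big)^2\le\frac32\kappa^2 .
\]
Jensen's inequality gives $\nm{\dot x}\le\nm{x-Y}/(2t)\le\frac12\sqrt{d\kappa}$. Now \eqref{eq:rel} yields, in turn,
\begin{align*}
\nm{\ddot x}&\le\tfrac1{2t}\nm{\dot x}+\tfrac R{2t}\nm{\dot\ell(Y)}\le\sqrt d\,\kappa^{3/2},\\
\nm{\ddot\ell(Y)}&\le\tfrac Rt\nm{\ddot x}+\tfrac2t\nm{\dot\ell(Y)}\le3\sqrt d\,\kappa^2,\\
\nm{\dddot x}&\le\tfrac3{2t}\nm{\ddot x}+\tfrac R{2t}\nm{\ddot\ell(Y)}+\tfrac Rt\Vert\dot\ell(Y)\Vert_{L_4}^2\le\tfrac92\sqrt d\,\kappa^{5/2}.\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:smooth}}

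Let $b=\E X$ and $u>0$. The variable $X-b$ is centered and independent of $B_u$, and $m_u$ is $(R^2/u)$-Lipschitz. Hence
\[
\nm{m_u(X_u)-b}^2=\E\langle X-b,m_u(X_u)\rangle=\E\big\langle X-b,\,m_u(X+B_u)-m_u(b+B_u)\big\rangle\le\frac{R^4}u .
\]
The rescaled flow $z_u=(x_u-b)/\sqrt u$ satisfies $\dot z_u=-(m_u(x_u)-b)/(2u^{3/2})$. Thus $\nm{\dot z_u}\le R^2/(2u^2)$, and $\nm{z_t-z_u}\le R^2/(2t)$ for all $u\ge t$. Moreover $z_u$ has the law of $(X-b+B_u)/\sqrt u$, which is within $R/\sqrt u$ of $\N(0,I)$. Letting $u\to\infty$ gives $W_2(\Law(z_t),\N(0,I))\le R^2/(2t)$. Scale by $\sqrt t$ and shift by $b$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

The variable $B_r-\frac rtB_t\sim\N(0,\frac{hr}tI)$ is independent of $(X,B_t)$. Given $X_t=x$, the variable $X_r$ therefore has the law of
\[
\frac rtx+\frac htY+q\sqrt h\,G,\qquad q=\sqrt{r/t},
\]
with $Y\sim\pi_{t,x}$ and $G\sim\N(0,I)$ independent. Its mean is $x+\frac ht(m_t(x)-x)=x+h\nabla\log p_t(x)$.

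Apply Lemma~\ref{lem:smooth} to $\frac htY$ with noise variance $q^2h$. Changing this variance to $h$ costs at most $\sqrt{dh}\,(1-q)$ more. Since $R^2\le\rho r=\rho q^2t$ and $1-q^2=h/t$, the total is at most
\[
\frac{(hR/t)^2}{2q\sqrt h}+\sqrt{dh}\,(1-q)\le\frac{h^{3/2}}t\Big(\frac{\rho q}2+\frac{\sqrt d}{1+q}\Big)\le\frac{\sqrt d\,\rho\,h^{3/2}}t .
\]
The last step uses $\frac q2+\frac1{1+q}\le1$ for $q\in[0,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:prop}}

For $1\le k\le N+1$, let $w_k=\prod_{j=1}^{k-1}e^{\beta c_j-\alpha a_j}$. The hypothesis becomes
$(w_k\Delta_{k-1})^2\le(w_{k+1}\Delta_k+w_k\delta_k)^2+(w_k\gamma_k)^2$.
We have $\sqrt{(A+B)^2+C^2}\le A+\sqrt{B^2+C^2}$ for $A,B,C\ge0$, so downward induction from $k=N$ gives
\[
w_{k+1}\Delta_k\le w_{N+1}\Delta_N+\sum_{j=k+1}^Nw_j\delta_j+\Big(\sum_{j=k+1}^Nw_j^2\gamma_j^2\Big)^{1/2}.
\]
By \eqref{eq:tel}, $\sum_jc_j\le\rho$. Also $e^{-a_j}\le1/(1+a_j)=u_j/u_{j+1}$. Hence $w_j\le e^{\beta\rho}(u_1/u_j)^\alpha$. Take $k=0$, and use $w_1=1$, $u_1\le2\epsilon$ and $u_{N+1}\ge T$. \qed

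\bigskip\noindent In the remaining proofs we write $t=u_k$, $r=u_{k-1}$, $a=a_k$ and $c=c_k$. We also set $g_u=\nabla\log p_u-s_\theta(u,\cdot)$, so that $\nm{g_u(x_u)}=\es(u)$. Each proof bounds $\Delta_0$ in terms of $\Delta_N$, and the proposition then follows from \eqref{eq:init} and \eqref{eq:stop}.

\subsection{Proof of Proposition~\ref{prop:euler}}

Assumption 2 gives $\Lip(F_t)\le1+(c-a)/2\le e^{(c-a)/2}$. By Taylor's formula,
\[
x_r-F_t(x_t)=\int_r^t(u-r)\,\ddot x_u\,du+\frac h2g_t(x_t).
\]
Since $\int_r^t(u-r)u^{-3/2}du=2(\sqrt t-\sqrt r)^2/\sqrt t\le h^2/(2r\sqrt t)$, Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:eulerlocal}
\nm{x_r-F_t(x_t)}\le\frac{\sqrt d\,\rho^{3/2}h^2}{2r\sqrt t}+\frac h2\es(t).
\end{equation}
By \eqref{eq:step}, Lemma~\ref{lem:prop} applies with this bound as $\delta_k$, with $\gamma_k=0$ and with $\alpha=\beta=\frac12$. The initialization and score terms are the stated ones. By \eqref{eq:tel}, the discretization term is
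\[
\sqrt{2\epsilon}\,\frac{\sqrt d\,\rho^{3/2}h}2\sum_{k=1}^N\frac h{u_{k-1}u_k}\le\frac{\sqrt d\,R^3}{\sqrt2\,\epsilon^2}\,h.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:heun}}

\textbf{Stability.} We have $H_t=\frac12(I+F_r\circ F_t)$. Note that $(1-\frac h{2t})(1-\frac h{2r})=1-a-\frac{h^2}{4rt}$ and $r\le t\le2r$. Assumption 2 then gives
\[
\Lip(F_t)\Lip(F_r)\le\Big(1-\frac h{2t}+\frac{cr}{2t}\Big)\Big(1-\frac h{2r}+\frac{ct}{2r}\Big)\le1-a+\frac{3c}2+\frac{c^2}4 .
\]
As $1-\frac a2\ge\frac34$, we get $\Lip(H_t)\le1-\frac a2+\frac{3c}4+\frac{c^2}8\le(1-\frac a2)e^c\le e^{c-a/2}$.

\medskip\noindent\textbf{Local error.} The remainder formula for the trapezoidal rule, applied to $\dot x$, gives
\[
x_r-H_t(x_t)=\frac12\int_r^t(u-r)(t-u)\,\dddot x_u\,du+\frac h4\big(g_t(x_t)+g_r(x_r)\big)+\frac h4\big(s_\theta(r,x_r)-s_\theta(r,F_t(x_t))\big).
\]
By Lemma~\ref{lem:deriv}, the first term has $L_2$ norm at most $\frac{h^3}{12}\cdot\frac92\sqrt d\,(\rho/r)^{5/2}$. The last has norm at most $\frac{h\rho}{4r}$ times \eqref{eq:eulerlocal}. The parts that do not involve $\es$ add up to at most $(\frac38+\frac18)\sqrt d\,(\rho/r)^{5/2}h^3$. Using $r^{3/2}\ge\epsilon\sqrt{t/2}$, we obtain
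\[
\nm{x_r-H_t(x_t)}\le\frac{\sqrt d\,\rho^{5/2}h^3}{\sqrt2\,\epsilon\,r\sqrt t}+\frac h4\es(r)+\frac h4\Big(1+\frac{h\rho}{2\epsilon}\Big)\es(t).
\]
By \eqref{eq:step}, Lemma~\ref{lem:prop} applies with this bound as $\delta_k$, with $\gamma_k=0$ and with $(\alpha,\beta)=(\frac12,1)$. The initialization and score terms are the stated ones, and the discretization term is
\[
\frac{\sqrt d\,\rho^{5/2}h^2}{\sqrt\epsilon}\sum_{k=1}^N\frac h{u_{k-1}u_k}\le\frac{\sqrt d\,R^5}{\epsilon^4}\,h^2.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:em}}

Let $(U,\hat U)$ be an optimal coupling of $p_t$ and the law of the sampler at level $t$. Given $(U,\hat U)$, draw $V\sim\Law(X_r\mid X_t=U)$ and $\xi\sim\N(0,hI)$, coupled so as to minimize the conditional second moment of
\[
D=V-U-h\nabla\log p_t(U)-\xi .
\]
(Optimal couplings of a measurable family of pairs of laws can be chosen measurably; see \citealp[Corollary 5.22]{villani}.) By Lemma~\ref{lem:kernel},
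\[
\E[D\mid U,\hat U]=0,\qquad \nm D\le\gamma_k:=\sqrt d\,\rho\,h^{3/2}/t .
\]
The conditional law of $\xi$ is fixed, so $\xi$ is independent of $\hat U$. Thus $M_t(\hat U)+\xi$ has the law of the sampler at level $r$, while $V\sim p_r$. Their difference is
\[
V-M_t(\hat U)-\xi=\big(M_t(U)-M_t(\hat U)+hg_t(U)\big)+D,
\]
and the two summands are orthogonal in $L_2$. Assumption 2 gives $\Lip(M_t)\le e^{c-a}$, so
\[
\Delta_{k-1}^2\le\big(e^{c-a}\Delta_k+h\,\es(t)\big)^2+\gamma_k^2 .
\]
Apply Lemma~\ref{lem:prop} with $\alpha=\beta=1$. The initialization and score terms are the stated ones. For the last term, put $z=\epsilon/u_1$ and compare the summands with $k\ge2$ to an integral:
\[
u_1^2\sum_{k=1}^N\frac h{u_k^4}\le\frac h{u_1^2}+\frac1{3u_1}=\frac{z(\frac43-z)}\epsilon\le\frac4{9\epsilon}.
\]
Hence $\big(\sum_k(u_1/u_k)^2\gamma_k^2\big)^{1/2}\le\frac23\sqrt d\,\rho\,h/\sqrt\epsilon=\frac23\sqrt d\,R^2\epsilon^{-3/2}h$. \qed

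\end{document}
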